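# The Price of Low Update Noise: A Sharp Speed Limit for Deterministic Optimizers on Smooth Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

The AdaS optimizer of Zhou et al. (2026) caps an estimate of the parameter-update noise at a level γ. Its analysis does not say what such a cap costs or how well the allowance can be used. We answer both questions for deterministic optimizers that evaluate exact gradients at their own iterates, on convex L-smooth losses of unrestricted dimension. We give an explicit function T\* of the accuracy ε and the level γ. Every optimizer whose estimated noise stays at most γ needs T\* − O(ε^(−1/2)) steps. For each δ > 0, a minimum-norm momentum method obeys the cap and needs at most (1+δ)T\* + O(ε^(−1/2)) steps. A sharp threshold follows. If no step may raise the loss by more than τLR² ln T/T², where R bounds the initial distance to a minimizer, then the best worst-case error after T steps is T^(−min{2, 1+4τ}+o(1)). Full-batch AdaS with a constant learning rate obeys the same speed limit asymptotically, for every deterministic base optimizer and every fixed momentum parameter.

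## 1. Introduction

Adaptive optimizers depart from the negative gradient, and it is natural to ask how large a departure should be allowed. In their study of Spiking Transformers, Zhou et al. (2026) measure it by the *estimated parameter-update noise*

$$
\mathcal N_t=\frac{\|\theta_t-\theta_{t-1}\|^2}{2\eta}+f(\theta_t)-f(\theta_{t-1}). \tag{1}
$$

Their method, AdaS, pulls the update of a base optimizer toward the momentum until a linearized version of (1) is at most a target γ.

Their convergence analysis freezes the mixing coefficient, so γ does not appear in it. Classical theory also says little about γ. Gradient descent with a small enough step has nonpositive noise and reaches accuracy ε on smooth convex losses in $O(\varepsilon^{-1})$ steps. No first-order method improves on $\Omega(\varepsilon^{-1/2})$. What a given noise level buys between these two rates is left open.

We determine this trade-off, including its leading constant whenever the cap is the bottleneck. The main contributions are as follows:

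- **A lower bound for all deterministic optimizers.** On smooth convex losses, keeping (1) at most γ at every step forces $T^\star-O(\varepsilon^{-1/2})$ steps, with $T^\star$ given in (3). The bound holds even for $\eta=\infty$, when only increases of the loss are restricted.
- **A matching optimizer and a threshold.** A method with one gradient per step attains $(1+\delta)T^\star+O(\varepsilon^{-1/2})$. The rate $O(T^{-2})$ is attainable if the loss may rise by $\tau LR^2\ln T/T^2$ per step with $\tau>1/4$. It is unattainable with $\tau<1/4$.
- **The room for improvement in AdaS.** With full-batch gradients and a constant learning rate, no deterministic base optimizer beats the limit asymptotically. Ours attains it when $\eta\le1/L$ and the momentum parameter is zero. Adam without its stabilizing constant needs order $1/\varepsilon$ steps for every γ.

These results concern the noise functional and the AdaS rule on convex losses. They make no claim about surrogate gradients or generalization.

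## 2. Related Work

### 2.1. Safeguarded and Nonmonotone Optimizers

The condition $\mathcal N_t\le\gamma$ is a sufficient-decrease test with additive slack, of the kind used in nonmonotone line searches (Li & Fukushima, 2000). Banert et al. (2021) confine a learned update to a ball around the gradient and prove convergence for every choice in that ball. Vernimmen & Glineur (2025) study adversarial choices. We ask how fast the *best* choice can be. Monotone FISTA (Beck & Teboulle, 2009) avoids increases only in a sequence separate from its query points, whereas we constrain the queries themselves.

Our search direction is the minimum-norm aggregate used in conjugate subgradient methods (Wolfe, 1975). We use it without a line search, take its length from the AdaS rule, and add a gradient step.

### 2.2. Lower Bounds and Movement

The unrestricted complexity $\Theta(\sqrt{LR^2/\varepsilon})$ is due to Nemirovski & Yudin (1983) and Nesterov (1983), and Drori (2017) found the exact lower bound. Our hard loss is a smoothed maximum of affine functions with adaptively chosen directions, as in Guzmán & Nemirovski (2015). The new ingredients are its offsets, which solve a variational problem, and an argument that turns a noise cap into a bound on progress.

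Square roots of logarithms also arise in path lengths of gradient descent (Gupta et al., 2021) and in chasing nested convex bodies (Bubeck et al., 2020). Ball-oracle methods restrict the radius of each subproblem but solve it exactly or to high accuracy (Carmon et al., 2020; Richtárik & Li, 2026). We know of no earlier result that determines oracle complexity as a function of the allowed noise, or of the allowed size of a loss increase.

## 3. Methodology

### 3.1. Optimizers with Bounded Noise

Let $\mathcal F$ be the class of convex functions $f:\mathbb R^d\to\mathbb R$, for all $d$, that have an $L$-Lipschitz gradient and a minimizer within distance $R$ of $\theta_0=0$. An *optimizer* is a deterministic rule that chooses $\theta_t$ from the values and gradients at $\theta_0,\dots,\theta_{t-1}$. It may know $d,L,R,\eta,\gamma$ and $\varepsilon$.

**Definition 3.1 (Noise-Limited Complexity).** Fix $\eta\in(0,\infty]$ and $\gamma\ge0$. An optimizer is *admissible* if $\mathcal N_t\le\gamma$ for all $t$ and all $f\in\mathcal F$. We write $T_{\rm opt}(\varepsilon,\gamma)$ for the least $T$ such that some admissible optimizer has $f(\theta_T)-\min f\le\varepsilon$ for all $f\in\mathcal F$.

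The exact noise of Zhou et al. (2026, Definition 3.1) is at least (1), and (1) is at least the increase of the loss. So our lower bounds also cover the exact noise. With $\eta=\infty$, they cover every learning-rate schedule.

Put $\lambda=(1/\eta+L)^{-1}$. By the descent lemma, a step $r$ from a point with gradient $g$ has noise at most γ whenever

$$
\frac{\|r\|^2}{2\lambda}+\langle g,r\rangle\le\gamma. \tag{2}
$$

### 3.2. The Speed Limit

Let $z\ge0$ solve $ze^{2z}=\gamma R^2/(4\lambda\varepsilon^2)$, and define

$$
T^\star_\lambda(\varepsilon,\gamma)=\frac{R^2}{4\lambda\varepsilon}\,\Phi(z),\qquad
\Phi(z)=e^{-z}\Big(1-\frac{1-e^{-z}}{2z}\Big),\qquad \Phi(0)=\frac12. \tag{3}
$$

As $z\to0$ this is asymptotic to $R^2/(8\lambda\varepsilon)$. As $z\to\infty$ it is asymptotic to $\frac R2\sqrt{z/(\lambda\gamma)}$.

To see where (3) comes from, take $R=\lambda=1$ and set

$$
\psi(q)=\frac{q}{1+\sqrt{1+2\gamma q}}.
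$$

On a linear loss of slope $q^{-1/2}$, the best step allowed by (2) lowers the loss by $1/\psi(q)$. An adversary chooses the slope at each loss level $\ell$ and pays for shallow slopes out of the squared initial distance.

**Proposition 3.2.** *Let $R=\lambda=1$. If $q:(0,\infty)\to[0,\infty)$ is nonincreasing and $\int_0^\infty2\ell\,q(\ell)\,d\ell\le1$, then*

$$
\int_\varepsilon^\infty\psi(q(\ell))\,d\ell\le T^\star_1(\varepsilon,\gamma).
$$

*For $\gamma>0$, put $F=2\varepsilon e^z$. Both inequalities are equalities for the profile $q^\star$ defined by*

$$
\sqrt{1+2\gamma q^\star(\ell)}=\max\Big\{1,\frac{F}{\max\{\ell,2\varepsilon\}}\Big\}. \tag{4}
$$

No optimizer can substantially outrun this profile.

**Theorem 3.3 (Lower Bound).** *For all $\varepsilon>0$, $\gamma\ge0$ and $\eta\in(0,\infty]$,*

$$
T_{\rm opt}(\varepsilon,\gamma)\ge T^\star_\lambda(\varepsilon,\gamma)-\frac{3R}{\lambda\sqrt{L\varepsilon}}.
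$$

### 3.3. Minimum-Norm Momentum

The matching optimizer spends its noise allowance along a short convex combination of past gradients. Algorithm 1 describes one run. The full optimizer uses a single run when γ is small, and follows it with $O(\ln\ln(1/\varepsilon))$ short runs otherwise.

---

**Algorithm 1** One run of minimum-norm momentum

**Require:** a starting point, integers $n,N\ge1$, a threshold $b>0$, and a nonincreasing function $\sigma:[b,\infty)\to[0,\gamma]$

1. Take $n$ gradient steps of size λ. Call the result $x_0$, and set $\bar g_{-1}=\nabla f(x_0)$.
2. For $k=0,1,\dots$:
   - Set $g_k=\nabla f(x_k)$. Let $\bar g_k$ be the point of least norm on the segment $[\bar g_{k-1},g_k]$, and let $s_k=\|\bar g_k\|$.
   - If $k=N$ or $s_k\le b$, set $K=k$, step to $x_K-\lambda g_K$, and stop.
   - Otherwise set $c_k=\sqrt{1+2\sigma(s_k)/(\lambda s_k^2)}$ and step to $x_{k+1}=x_k-\lambda(g_k+c_k\bar g_k)$.

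---

Gradient steps satisfy (2). For the other steps, the left side of (2) equals $\frac\lambda2(s_k^2-\|g_k\|^2)+\sigma(s_k)$, which is at most γ because $s_k\le\|g_k\|$. Every sequence of runs is therefore admissible.

### 3.4. Convergence Analysis

**Theorem 3.4 (Upper Bound).** *For each $\delta>0$ there is a constant $C_\delta$, depending only on δ, such that for all $\gamma\ge0$ and $0<\varepsilon\le R^2/\lambda$,*

$$
T_{\rm opt}(\varepsilon,\gamma)\le(1+\delta)\,T^\star_\lambda(\varepsilon,\gamma)+\frac{C_\delta R}{\sqrt{\lambda\varepsilon}}.
$$

The two theorems identify the complexity at every noise level.

**Corollary 3.5.** *Fix $L,R$ and $\eta\in(0,\infty]$.*

1. *As $\varepsilon\to0$, we have $T_{\rm opt}=\Theta(T_\lambda^\star+\varepsilon^{-1/2})$ uniformly in $\gamma\ge0$. If $\gamma=o(\varepsilon\ln(1/\varepsilon))$, then $T_{\rm opt}=(1+o(1))T_\lambda^\star$.*
2. *Fix $\tau>0$. Let $\mathcal E_T$ be the minimax error after $T$ steps at noise level $\gamma=\tau R^2\ln T/(\lambda T^2)$. Then*
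$$
\mathcal E_T=T^{-\min\{2,\,1+4\tau\}+o(1)},
$$
*and $\mathcal E_T=\Theta(T^{-2})$ when $\tau>1/4$.*

For $\eta=\infty$ we have $\lambda=1/L$, and part 2 is a statement about loss spikes. Any optimizer with the accelerated rate must, on some loss in $\mathcal F$, make a spike of height at least $(\frac14-o(1))LR^2\ln T/T^2$. The constant $\frac14$ cannot be raised.

All proofs are in Appendix A.

## 4. Comparison With AdaS

We consider AdaS with full-batch gradients, a constant learning rate $\eta<\infty$, no weight decay, and one mixing coefficient for the whole parameter vector. Let $m_t$ be the bias-corrected moving average of $\nabla f(\theta_0),\dots,\nabla f(\theta_{t-1})$ with constant parameter $\beta\in[0,1)$. Given a base update $u_t$, the step is

$$
r_t=-\eta\,[m_t+\alpha_t(u_t-m_t)],\qquad
\alpha_t=\min\Big\{1,\frac{\sqrt{\|m_t\|^2+2\gamma/\eta}}{\|u_t-m_t\|}\Big\}. \tag{5}
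$$

Because (5) uses the momentum and a linearized loss, AdaS need not be admissible. The speed limit nevertheless applies, with η in place of λ.

**Theorem 4.1.** *Fix $L,R,\eta,\beta$ and $\delta\in(0,1)$.*

1. *There is a constant $C$ such that, for every deterministic base optimizer, every $\gamma\ge0$ and every $0<\varepsilon\le1$, AdaS needs at least $(1-\delta)T^\star_\eta(\varepsilon,\gamma)-C\varepsilon^{-1/2}$ steps to guarantee accuracy ε on $\mathcal F$.*
2. *If $\eta\le1/L$, $\beta=0$ and $\varepsilon\le R^2/\eta$, then with a suitable base optimizer AdaS needs at most $(1+\delta)T^\star_\eta(\varepsilon,\gamma)+C_\delta R/\sqrt{\eta\varepsilon}$ steps.*

Adam can waste the entire allowance on nearly irrelevant coordinates.

**Proposition 4.2.** *Let the base optimizer be bias-corrected Adam without a stabilizing constant in its denominator, as in the appendix of Zhou et al. (2026). For every $\gamma\ge0$ and $\varepsilon\le LR^2/2$, AdaS needs at least $R^2/(4\eta\varepsilon)-1/(2\eta L)$ steps to guarantee accuracy ε on $\mathcal F$.*

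*Table 1.* Worst-case steps of AdaS as $\varepsilon\to0$, with $\beta=0$ and fixed $L,R$ and $\eta\le1/L$.

| Noise level | Adam, as in Proposition 4.2 | Best base optimizer |
|---|---|---|
| $\gamma=o(\varepsilon^2)$ | $\Omega(\varepsilon^{-1})$ | $(1+o(1))\,R^2/(8\eta\varepsilon)$ |
| $\gamma=\varepsilon^a$, $1\le a<2$ | $\Omega(\varepsilon^{-1})$ | $(1+o(1))\,R\sqrt{(2-a)\ln(1/\varepsilon)/(8\eta\gamma)}$ |
| $\gamma\ge\varepsilon\ln(1/\varepsilon)$ | $\Omega(\varepsilon^{-1})$ | $\Theta(\varepsilon^{-1/2})$ |

## 5. Conclusion

For deterministic first-order optimizers on smooth convex losses, a cap on the estimated update noise has an explicit price. The cap permits no more than gradient-descent order when $\gamma=O(\varepsilon^2)$, and full acceleration requires γ of order $\varepsilon\ln(1/\varepsilon)$. We have not treated randomized optimizers, mini-batch gradients or fixed dimension. We also leave open whether $\mathcal E_T=O(T^{-2})$ at the critical value $\tau=1/4$.

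## A. Proofs of Propositions and Theorems

Dividing parameters by $R$ and multiplying losses by $\lambda/R^2$ reduces to $R=\lambda=1$. We use these units unless stated otherwise, and write $T^\star=T_1^\star$. For $\gamma>0$, (3) gives

$$
F^2z=\gamma,\qquad \frac1{4F}\le T^\star\le\frac1{2F}. \tag{6}
$$

We have $\Phi(z)=e^{-z}\big(1-\frac12\int_0^1e^{-sz}ds\big)$. The bracket is at least $1/2$ and has derivative at most $1/4$, so Φ is decreasing. Hence $T^\star$ is nonincreasing in γ, and in general units $\lambda T^\star_\lambda$ is nondecreasing in λ. Likewise $\varepsilon T^\star$ is nondecreasing in ε. Proposition 3.2 shows that $T^\star$ itself is nonincreasing in ε.

### A.1. Proof of Proposition 3.2

Let $\gamma>0$, and write $S=\sqrt{1+2\gamma q}$. Then $\psi=(S-1)/(2\gamma)$ is concave, with $\psi'=1/(2S)$. Direct integration of (4) gives

$$
\int_0^\infty2\ell q^\star\,d\ell=\frac{F^2z}{\gamma}=1,\qquad
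\int_\varepsilon^\infty\psi(q^\star)\,d\ell=\frac{Fz-F/2+\varepsilon}{2\gamma}=T^\star .
$$

Put $w(\ell)=\psi'(q^\star(\ell))\mathbf 1_{\ell>\varepsilon}$. We claim that every feasible $q$ satisfies

$$
\int_0^\infty wq\,d\ell\le\frac1{2F}\int_0^\infty\ell q\,d\ell\le\frac1{4F},
$$

with equality throughout for $q^\star$.

On $(2\varepsilon,\infty)$ we have $w\le\ell/(2F)$, with equality for $\ell\le F$. On $(0,2\varepsilon)$, the function $2Fw-\ell=2\varepsilon\mathbf 1_{\ell>\varepsilon}-\ell$ changes sign from negative to positive and has integral zero. Its integral against a nonincreasing $q$ is therefore at most zero, and is zero when $q$ is constant there. This proves the claim.

Concavity now gives $\int_\varepsilon^\infty[\psi(q)-\psi(q^\star)]\le\int_0^\infty w(q-q^\star)\le0$. The case $\gamma=0$ follows by monotone convergence. ∎

### A.2. Proof of Theorem 3.3

A $0$-admissible optimizer is admissible at every level, so by continuity we may assume $\gamma>0$.

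**The hard loss.** Set $W^2=F\sqrt{L\varepsilon}$ and $M=\lfloor W^2q^\star(\varepsilon)\rfloor$. If $M\le1$, then $T^\star\le F/W^2=1/\sqrt{L\varepsilon}$ and there is nothing to prove. Otherwise define

$$
\ell_j=\max\{\ell:W^2q^\star(\ell)\ge j\}\quad(1\le j<M),\qquad \ell_M=\varepsilon .
$$

These levels decrease. The count $I(\ell)=\#\{j:\ell_j\ge\ell\}$ is at most $W^2q^\star(\ell)$ for all $\ell>0$, and at least $W^2q^\star(\ell)-2$ for $\ell>\varepsilon$.

Write $q_j=j/W^2$ and $\psi_j=\psi(q_j)$. Integrating the two bounds on $I$ and using $\psi'\le1/2$ gives

$$
\sum_{j\le M}\frac{\ell_j^2}{W^2}\le1,\qquad
\sum_{j<M}\psi_j(\ell_j-\ell_{j+1})\ge T^\star-\frac F{W^2}. \tag{7}
$$

For orthonormal vectors $v_1,\dots,v_M$, write $x^i=\langle v_i,x\rangle$ and define

$$
\phi(x)=\max\Big\{0,\max_{i\le M}(\ell_i-Wx^i)\Big\},\qquad
f(\theta)=\min_x\Big\{\phi(x)+\frac L2\|x-\theta\|^2\Big\}.
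$$

The Moreau envelope $f$ is convex and $L$-smooth. It attains its minimum $0$ at $\sum_i\ell_iv_i/W$, so $f\in\mathcal F$ by (7).

Let $p(\theta)$ be the minimizing $x$. Since $\nabla f(\theta)=L(\theta-p(\theta))$ lies in $-W\operatorname{conv}\{0,v_1,\dots,v_M\}$,

$$
\theta^i\le p(\theta)^i\le\theta^i+\frac WL,\qquad
0\le f(\theta)-\phi(p(\theta))\le\frac{W^2}{2L}. \tag{8}
$$

Along a trajectory, put $p_t=p(\theta_t)$ and let $t_j$ be the first $t$ with $\phi(p_t)\le\ell_j$. Define the running maxima $y_t\in\mathbb R^M$ by $y_t^i=\max_{s\le t}p_s^i$. They are nonnegative because $\theta_0=0$. The map $p$ is nonexpansive, so

$$
\|y_t-y_{t-1}\|\le\|\theta_t-\theta_{t-1}\|. \tag{9}
$$

**Lemma A.1.** *For every optimizer and every $T$, the $v_i$ can be chosen in dimension $T+M+1$ so that $\theta_t^j=0$ whenever $t\le\min\{t_j,T\}$.*

*Proof.* Let $\phi_j$ retain the zero piece and the first $j$ affine pieces of φ. Let $f_j$ and $p^{(j)}$ be its envelope and proximal map. Suppose $j<M$ and $\theta^i=0$ for all $i>j$.

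If $\phi_j(p^{(j)}(\theta))>\ell_{j+1}$, then $\phi=\phi_j$ near $p^{(j)}(\theta)$, because its coordinates beyond $j$ vanish. By convexity, $p(\theta)=p^{(j)}(\theta)$. Conversely, if $\phi(p(\theta))>\ell_{j+1}$, then (8) shows that the pieces beyond $j$ are inactive at $p(\theta)$, and again the two proximal points coincide. Thus the two strict inequalities are equivalent. When they hold, $f$ and $f_j$ have the same value and gradient at θ.

Start with $j=0$. At the query $\theta_t$, repeat the following while $j<M$ and $\phi_j(p^{(j)}(\theta_t))\le\ell_{j+1}$: choose $v_{j+1}$ orthogonal to $v_1,\dots,v_j,\theta_0,\dots,\theta_t$, and increase $j$. Then answer using $f_j$. After time $T$, choose any remaining vectors orthogonal to all queries and earlier vectors.

By the preceding paragraph, all answers agree with $f$, and $v_j$ is chosen at time $t_j$ whenever $t_j\le T$. ∎

The next lemma confronts the optimizer with a wall that it cannot rule out.

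**Lemma A.2.** *An admissible optimizer run on $f$ satisfies*

$$
\tfrac12\|y_t-y_{t-1}\|^2\le\gamma+f(\theta_{t-1})-f(\theta_t).
$$

*Proof.* Let $Q=\{x:x^i\le y^i_{t-1}\text{ for all }i\}$, and define

$$
\tilde f(\theta)=\min_{x\in Q}\Big\{\phi(x)+\frac L2\|x-\theta\|^2\Big\}.
$$

This function is convex and $L$-smooth. It is minimized at $\sum_i\min\{y^i_{t-1},\ell_i/W\}v_i$, which has norm at most $1$. Hence $\tilde f\in\mathcal F$.

For $s<t$ we have $p_s\in Q$, so $\tilde f$ and $f$ have the same value and gradient at $\theta_s$. The optimizer therefore chooses the same $\theta_t$ on both losses. Admissibility on $\tilde f$ gives

$$
\frac{\|\theta_t-\theta_{t-1}\|^2}{2\eta}+\tilde f(\theta_t)-f(\theta_{t-1})\le\gamma .
$$

Strong convexity of the proximal objective gives

$$
\tilde f(\theta_t)\ge f(\theta_t)+\frac L2\operatorname{dist}(p_t,Q)^2=f(\theta_t)+\frac L2\|y_t-y_{t-1}\|^2 .
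$$

Combine these inequalities with (9) and $1/\eta+L=1$. ∎

**Lemma A.3.** *Let $L>0$ be arbitrary, and choose the $v_i$ as in Lemma A.1. Suppose that numbers $H_t\in[f(\theta_t),f(\theta_t)+B]$ satisfy*

$$
\tfrac12\|y_t-y_{t-1}\|^2\le\gamma+H_{t-1}-H_t\qquad(1\le t\le T).
$$

*If $f(\theta_T)\le\varepsilon$, then*

$$
T\ge T^\star-\frac3{\sqrt{L\varepsilon}}-B\min\Big\{\frac1{2F\varepsilon},\frac1{2\gamma}\Big\}.
$$

*Proof.* We have $0=t_1\le\dots\le t_M\le T$. For $i\le j$, put

$$
\zeta_j^i=y^i_{t_j}-\frac{\ell_i-\ell_j}{W},\qquad \nu_j=H_{t_j}-\ell_j .
$$

The definition of $t_j$ gives $\zeta_j^i\ge0$. Lemma A.1 and (8) give $\zeta_j^j\le W/L$ and $\phi(p_{t_j})\ge\ell_j-W^2/L$. Therefore

$$
-\frac{W^2}L\le\nu_j\le\frac{W^2}{2L}+B .
$$

Let $S_j=\sqrt{1+2\gamma q_j}$. Then $q_j=\psi_j(1+S_j)$ and $\gamma\psi_j=(S_j-1)/2$. By the Cauchy–Schwarz and Young inequalities,

$$
\frac1W\sum_{i\le j}(y_t^i-y_{t-1}^i)
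\le\frac{q_j}{2\psi_j}+\frac{\psi_j}2\|y_t-y_{t-1}\|^2
\le S_j+\psi_j(H_{t-1}-H_t).
$$

Sum over $t_j<t\le t_{j+1}$, divide by $S_j$, and sum over $j<M$. With $\chi_j=\psi_j/S_j$, this yields

$$
t_M\ge\sum_{j<M}\psi_j(\ell_j-\ell_{j+1})
+\frac1W\sum_{i<M}\sum_{j=i}^{M-1}\frac{\zeta^i_{j+1}-\zeta^i_j}{S_j}
-\sum_{j<M}\chi_j(\nu_j-\nu_{j+1}). \tag{10}
$$

The first term is bounded in (7). For the other two we use $\psi_{M-1}\le\psi(q^\star(\varepsilon))\le T^\star/\varepsilon\le1/(2F\varepsilon)$.

*The second term.* Since $1/S_j$ decreases and $\zeta_j^i\ge0$, summation by parts shows that the inner sum is at least $-\zeta_i^i/S_i\ge-W/(LS_i)$. Concavity gives $1/S_i=2\psi'(q_i)\le2W^2(\psi_i-\psi_{i-1})$, where $\psi_0=0$. So the second term is at least $-W^2/(LF\varepsilon)$.

*The third term.* The numbers $\chi_j=(1-1/S_j)/(2\gamma)$ increase from $\chi_0=0$. Hence

$$
\sum_{j<M}\chi_j(\nu_j-\nu_{j+1})=\sum_{j<M}(\chi_j-\chi_{j-1})(\nu_j-\nu_M)\le\chi_{M-1}\Big(\frac{3W^2}{2L}+B\Big).
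$$

Moreover, $\chi_{M-1}\le\min\{1/(2F\varepsilon),1/(2\gamma)\}$.

Apart from the term containing $B$, the total error in (10) is at most

$$
\frac F{W^2}+\frac{7W^2}{4LF\varepsilon}=\frac{11}{4\sqrt{L\varepsilon}}. \qquad∎
$$

Apply Lemmas A.2 and A.3 with $H_t=f(\theta_t)$ and $B=0$. Undoing the normalization proves Theorem 3.3. ∎

### A.3. Proof of Theorem 3.4

We use only that $f$ is convex and $1$-smooth. Translate so that a fixed minimizer is $0$ and $\min f=0$.

Gradient steps of size $1$ do not increase the loss, the distance to $0$, or the gradient norm. From distance at most ρ, the loss after $j$ steps is at most $\rho^2/(2j)$. Summing the descent inequality from step $\lceil n/2\rceil$ onward then gives $s_0\le2\rho/n$ in Algorithm 1. Also $s_0\le\rho$.

**Lemma A.4.** *Start a run at distance at most ρ and loss at most $G$. Let*

$$
E\ge\frac{12\rho^2}{n^2}+6\sigma(b)+12\int_b^{\max\{b,\rho\}}\frac{\sigma(s)}s\,ds .
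$$

1. *The squared distance of the output exceeds that of the starting point by at most $4E^2/b^2$.*
2. *We have $\sum_{k<K}s_k\sqrt{2\sigma(s_k)}\le G+E$.*
3. *The output has loss at most $b\rho+2E$ if $s_K\le b$. The same holds if $\rho=1$, $\sigma\equiv\gamma$ and $N>T^\star(b,\gamma)$.*

*Proof.* Put $w_k=x_k-g_k$ and $\phi_k=f(x_k)-\frac12\|g_k\|^2$. The output is $w_K$, and $0\le f(w_k)\le\phi_k$.

The standard inequality $f(x)\ge f(x')+\langle\nabla f(x'),x-x'\rangle+\frac12\|\nabla f(x)-\nabla f(x')\|^2$ rearranges to

$$
\phi_i\ge\phi_j+\langle g_j,w_i-w_j\rangle,\qquad 0\ge\phi_j-\langle g_j,w_j\rangle. \tag{11}
$$

Average the affine functions $\phi_j+\langle g_j,\cdot-w_j\rangle$ with the weights that produce $\bar g_k$ from the gradients. Call the result $A_k$. It has slope $\bar g_k$. Set $a_k=A_k(w_k)$ and $e_k=\phi_k-a_k$. By (11), we have $a_k\le\langle\bar g_k,w_k\rangle$ and $e_k\ge0$. Also $e_0=0$.

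**One step.** Fix $k<K$, and write

$$
h_k=1+c_k\ge2,\qquad \xi=g_{k+1}-\bar g_k,\qquad \Delta_k=s_k^2-s_{k+1}^2\ge0 .
$$

Then $w_{k+1}-w_k=-h_k\bar g_k-\xi$. For every $\kappa\ge2$, minimality of $\bar g_{k+1}$ gives $s_{k+1}^2\le\|\bar g_k+2\xi/\kappa\|^2$. Equivalently,

$$
-\kappa\langle\xi,\bar g_k\rangle-\|\xi\|^2\le\kappa^2\Delta_k/4. \tag{12}
$$

Using (11), and then (12) with $\kappa=h_k+1\le3c_k$, we obtain

$$
\phi_{k+1}-\phi_k\le-\langle\bar g_k+\xi,\,h_k\bar g_k+\xi\rangle\le-h_ks_k^2+\tfrac94c_k^2\Delta_k. \tag{13}
$$

The new affine function equals $\phi_{k+1}$ at $w_{k+1}$, and $A_k(w_{k+1})\le\phi_{k+1}$. Using (11), and then (12) with $\kappa=h_k\le2c_k$, we obtain

$$
e_{k+1}\le\phi_{k+1}-A_k(w_{k+1})\le e_k-\langle\xi,\,h_k\bar g_k+\xi\rangle\le e_k+c_k^2\Delta_k. \tag{14}
$$

Finally, let $D_k=\|w_k\|^2$. Expanding the squared norms in $w_{k+1}+g_{k+1}=w_k-c_k\bar g_k$ gives

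$$
D_{k+1}\le D_k-2c_ka_k-2\phi_{k+1}+c_k^2s_k^2. \tag{15}
$$

**Accumulated error.** Each term $\sigma(s_k)\Delta_k/s_k^2$ with $k<K-1$ is at most $2\int_{s_{k+1}}^{s_k}\sigma(s)\,ds/s$. The last term is at most $\sigma(b)$. Therefore

$$
\sum_{k<K}c_k^2\Delta_k\le E/3,\qquad h_ks_k^2\le2s_k^2+\sigma(s_k)\le E\quad(k<K).
$$

Define

$$
\ell_k=\phi_K-2E+\sum_{j=k}^{K-1}h_js_j^2 .
$$

Summing (13) gives $\phi_k\ge\ell_k+E$. For $k=0$ this proves part 2, since $\phi_0\le G$ and $h_ks_k^2\ge s_k\sqrt{2\sigma(s_k)}$. It also gives $\phi_{k+1}\ge\ell_k$.

Summing (14) gives $e_k\le E/3$, so $a_k\ge\ell_k+2E/3$. Since $c_k^2s_k^2\le c_kE$, inequality (15) becomes

$$
D_{k+1}\le D_k-2h_k\ell_k\le D_k-\frac{\ell_k^2-\ell_{k+1}^2}{s_k^2}. \tag{16}
$$

The last step uses $\ell_k-\ell_{k+1}=h_ks_k^2$.

**Distance.** By (16), $D_k$ can increase only when $\ell_k<0$. For those indices, use $s_k>b$ and $\ell_K\ge-2E$. The bounds on the increases telescope to at most $4E^2/b^2$, which proves part 1.

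**Accuracy.** We must show $\ell_K\le b\rho$, so assume $\ell_K>0$. Then $D_K\le\rho^2$ and $\ell_K\le a_K\le s_K\sqrt{D_K}$. This settles the case $s_K\le b$.

In the remaining case, $K=N$, $\rho=1$ and $\sigma\equiv\gamma$. Define

$$
q(\ell)=
\begin{cases}
s_K^{-2},&0<\ell\le\ell_K,\\
s_k^{-2},&\ell_{k+1}<\ell\le\ell_k,\\
0,&\ell>\ell_0 .
\end{cases}
$$

This profile is nonincreasing. Summing (16) and using $D_K\ge\ell_K^2/s_K^2$ gives $\int_0^\infty2\ell q\,d\ell\le1$.

Since $\psi(s_k^{-2})=1/(h_ks_k^2)$, we have $\int_{\ell_K}^\infty\psi(q)\,d\ell=N$. Proposition 3.2 yields $T^\star(\ell_K,\gamma)\ge N>T^\star(b,\gamma)$. Hence $\ell_K<b$. ∎

We now choose the runs. Once they finish, the optimizer stays where it is. Let $\delta\le1/2$ and $\Lambda=\ln(1/\varepsilon)$. We may assume $\varepsilon\le\varepsilon_0(\delta)$, since gradient descent handles larger ε in a number of steps that depends only on δ.

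**Case 1: $\gamma\le\delta\varepsilon/(100\Lambda)$.** Make one run with

$$
\sigma\equiv\gamma,\quad b=(1-\delta)\varepsilon,\quad n=\big\lceil\sqrt{48/(\delta\varepsilon)}\big\rceil,\quad N=\lfloor T^\star(b,\gamma)\rfloor+1 .
$$

Lemma A.4 applies with $\rho=1$ and $E=\delta\varepsilon/2$, so the final loss is at most ε. The number of steps is at most $T^\star(\varepsilon,\gamma)/(1-\delta)+O((\delta\varepsilon)^{-1/2})$.

**Case 2: $\delta\varepsilon/(100\Lambda)<\gamma\le\varepsilon\Lambda$.** First make a run with

$$
\sigma\equiv\gamma,\quad b=100\varepsilon\Lambda^2,\quad n=\lceil\varepsilon^{-1/2}\rceil,\quad N=\lfloor T^\star(b,\gamma)\rfloor+1 .
$$

Lemma A.4 applies with $\rho=1$ and $E=b/2$. After at most $T^\star(\varepsilon,\gamma)+O(\varepsilon^{-1/2})$ steps, the loss is at most $200\varepsilon\Lambda^2$ and the squared distance is at most $2$.

Let $J=\lceil\log_2(200\Lambda^2)\rceil$. For $j=J,\dots,1$, put

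$$
G_j=2^j\varepsilon,\qquad E_j=2^{j/2}\varepsilon/16,\qquad \gamma_j=\min\{\gamma,E_j/36\},
$$

and make a run with

$$
b=G_j/8,\quad \sigma(s)=\gamma_jb/s,\quad n=\big\lceil\sqrt{96/E_j}\big\rceil,\quad N=\big\lfloor9/\sqrt{2\gamma_j}\big\rfloor+1 .
$$

Suppose this run starts with loss at most $G_j$ and distance at most $2$. Then Lemma A.4 applies with $\rho=2$ and $E=E_j$.

- Each term in part 2 is at least $b\sqrt{2\gamma_j}$. Thus $K<N$, and the run stops with $s_K\le b$.
- By part 3, the loss falls to at most $G_j/2$.
- By part 1, the squared distance grows by at most $2^{-j}$.

The squared distance therefore stays at most $3$, the induction continues, and the final loss is at most ε.

These $J$ runs cost $O(\varepsilon^{-1/2}+\gamma^{-1/2}\ln\Lambda)$ steps. In the present range $z=(\frac12+o(1))\Lambda$, and (6) gives $T^\star\ge\frac14\sqrt{z/\gamma}$. So the term $\gamma^{-1/2}\ln\Lambda$, with its constant, is at most $\delta T^\star$ for small ε.

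**Case 3: $\gamma>\varepsilon\Lambda$.** Use Case 2 at the smaller level $\varepsilon\Lambda$. By (6), its total cost is $O(\varepsilon^{-1/2})$.

Renaming δ and undoing the normalization completes the proof. ∎

### A.4. Proof of Corollary 3.5

We use the classical bound that every deterministic first-order method has worst-case error $\Omega(LR^2/T^2)$ on $\mathcal F$ after $T$ queries (Nemirovski & Yudin, 1983; Drori, 2017). Together with Theorems 3.3 and 3.4, it gives the first assertion of part 1.

For $\varepsilon^{3/2}\le\gamma\le\varepsilon\Lambda$, (6) gives $T^\star=\Theta(\sqrt{\Lambda/\gamma})$. Since $T^\star$ is nonincreasing in γ, the condition $\gamma=o(\varepsilon\Lambda)$ implies $\varepsilon^{-1/2}=o(T^\star)$. This proves the second assertion.

For part 2, take $\varepsilon=AT^{-a}$ with fixed $A>0$ and $1<a\le2$. Then $z=(a-1+o(1))\ln T$, so

$$
T^\star=\Big(\tfrac12+o(1)\Big)\sqrt{z/\gamma}=\Big(\sqrt{\tfrac{a-1}{4\tau}}+o(1)\Big)T .
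$$

If $a<2$, the additive terms in both theorems are $o(T)$. For large $T$, accuracy $T^{-a}$ is then attainable when $a<1+4\tau$ and unattainable when $a>1+4\tau$. The classical bound excludes exponents above $2$.

Finally, if $\tau>1/4$, take $a=2$. Choose δ small and then $A$ large so that $(1+\delta)/\sqrt{4\tau}+C_\delta/\sqrt A<1$. Theorem 3.4 gives $\mathcal E_T\le AT^{-2}$ for large $T$. ∎

### A.5. Proof of Theorem 4.1

Rule (5) implies $\|r_t+\eta m_t\|^2\le\eta^2\|m_t\|^2+2\gamma\eta$, that is,

$$
\frac{\|r_t\|^2}{2\eta}+\langle m_t,r_t\rangle\le\gamma. \tag{17}
$$

**Part 1.** We use only (17), so by continuity we may assume $\gamma>0$. Set

$$
\lambda=\frac\eta{1-\delta},\qquad L'=\min\Big\{L,\frac{\delta(1-\beta)}{\eta(1+\beta)}\Big\}.
$$

Normalize so that $R=\lambda=1$. Then $\eta\le1$ and $1/\eta-L'(1+\beta)/(1-\beta)\ge1$. Run AdaS on the hard loss of Appendix A.2 with smoothness $L'$.

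The total weight in $m_t$ of gradients with lag at least $k$ is at most $\beta^k$. With $r_s=0$ for $s\le0$, it follows that

$$
\|\nabla f(\theta_{t-1})-m_t\|\le L'\sum_{k\ge1}\beta^k\|r_{t-k}\| .
$$

Define $P_t=\beta(P_{t-1}+\|r_t\|^2)$ with $P_0=0$, and put $H_t=f(\theta_t)+L'P_t/(2(1-\beta))$. The descent lemma and Young's inequality give

$$
f(\theta_t)-f(\theta_{t-1})\le\langle m_t,r_t\rangle+\frac{L'}2\Big(\frac{\|r_t\|^2}{1-\beta}+P_{t-1}\Big).
$$

Adding the change in the $P_t$ term and using (17), we get

$$
H_t-H_{t-1}\le\langle m_t,r_t\rangle+\frac{L'(1+\beta)}{2(1-\beta)}\|r_t\|^2\le\gamma-\frac12\|r_t\|^2 .
$$

On the hard loss $\|m_t\|\le W$, so (17) gives $\|r_t\|^2\le8W^2+4\gamma$. By (9), Lemma A.3 applies with $B=L'(4W^2+2\gamma)/(1-\beta)^2$.

Its final error term is at most $L'(2\sqrt{L'/\varepsilon}+1)/(1-\beta)^2$. So AdaS needs at least $T^\star_\lambda-C\varepsilon^{-1/2}$ steps. Monotonicity of $\lambda T^\star_\lambda$ gives $T^\star_\lambda\ge(1-\delta)T^\star_\eta$.

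**Part 2.** Every loss in $\mathcal F$ is $1/\eta$-smooth, so Appendix A.3 applies with $\lambda=\eta$. Its steps satisfy (2), which is (17) when $\beta=0$. Supplying $u_t=-r_t/\eta$ as the base update therefore leaves those steps unchanged under (5). ∎

### A.6. Proof of Proposition 4.2

Work in the original units. Let $a\in\mathbb R^d$ be the unit vector proportional to $(1,1/d,\dots,1/d)$, so that $\|a\|_1\le2$. Put $W=2\varepsilon/R$.

Let $f\in\mathcal F$ be the $L$-smooth Moreau envelope of $\max\{0,\,2\varepsilon-W\langle a,x\rangle\}$. Since $\varepsilon\le LR^2/2$, we have $f(\theta)>\varepsilon$ and $\nabla f(\theta)=-Wa$ whenever

$$
\langle a,\theta\rangle<\frac R2-\frac W{2L}.
$$

While the iterates remain in this region, $m_t=-Wa$ and Adam's update is $u_t=-(1,\dots,1)$. For $\sqrt d>W$, rule (5) gives

$$
\langle a,r_t\rangle\le\eta W+\frac{2\eta\sqrt{W^2+2\gamma/\eta}}{\sqrt d-W}.
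$$

The right side tends to $\eta W$ as $d\to\infty$. A guarantee valid in every dimension therefore requires at least

$$
\frac{R/2-W/(2L)}{\eta W}=\frac{R^2}{4\eta\varepsilon}-\frac1{2\eta L}
$$

steps. ∎
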